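\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\newtheorem{problem}{\textbf{Problem}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{remark}{\textbf{Remark}}
\newtheorem{assumption}{\textbf{Assumption}}

\newcommand{\vect}[1]{\boldsymbol{#1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\x}{\vect{x}}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Channel Requirements of Nonlinear $k$-hop Control with Time-Invariant Observers: A Cut Bound Tight up to Polylogarithmic Factors}
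\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many real-valued signals neighboring agents must exchange to run a nonlinear controller that depends on states up to $k$ hops away. The agents have scalar states in a bounded box and communicate without noise over a fixed connected undirected graph with $N$ nodes. We introduce a cut ratio $\Lambda$, the largest number of disjoint coupled pairs of agents per link of a cut. With fewer than $\Lambda/2$ signals per link direction, some controller cannot be approximated better than by a constant. This holds for all time-invariant, locally Lipschitz schemes, of any order, whose internal states have a trapping tube. Conversely, a Compressed Prescribed Performance Observer, designed offline, runs any given continuous controller with $O(\lceil\Lambda\rceil\log^5N)$ signals, however small the prescribed steady-state error. On large $d$-dimensional lattices the optimal number is of order $k$, whereas $k$-hop state observers use order $k^d$. On expanders, polylogarithmically many signals suffice even for centralized feedback. On regular trees of fixed degree, $k$-hop state observers are order-optimal. The bounds count signals, not bits.
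\end{abstract}

\section{Introduction}

Cooperative tasks in multi-agent systems (MAS) often couple agents that share no communication link. A modular way to handle such tasks is to design the controller as if the remote states were known, and to supply them by a distributed observer. The price is paid on the links, which must carry the estimates of many agents at once. Whether the approach scales depends on how much of this traffic is necessary.

Observers that reconstruct the state of the whole network \cite{kim,cao} exchange a number of signals proportional to its size $N$. Zaccherini, Liu and Dimarogonas \cite{zac} restrict estimation to $k$-hop neighborhoods. They use Prescribed Performance Control \cite{ppc}, a relative of funnel control \cite{funnel}, to bound the errors under unknown disturbances, and they recover the team objective with arbitrarily small error under an input-to-state stability condition. Later work treats temporal logic tasks \cite{zacstl}, directed switching graphs \cite{zacsw} and discrete-time safety \cite{liu}. These designs keep one estimate for each of the up to $\eta$ agents of a neighborhood, and $\eta$ grows like $k^d$ on a lattice and exponentially on a tree. Yet an agent needs only the value of its own input. This raises the question of whether a different nonlinear scheme could run the same controller with much smaller messages.

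Related questions have been studied for static protocols. Lower bounds on the dimension of messages are classical in mechanism design \cite{mount} and in two-processor computation \cite{abelson}, and cut-set bounds for computing over finite alphabets are given in \cite{appu}. Kolmogorov's superposition theorem \cite{kol57} has been used to compute a continuous function of $N$ sensor readings with $2N+1$ analog transmissions \cite{gold}. To our knowledge, the literature offers neither a lower bound for nonlinear dynamic schemes of arbitrary order nor a construction that approaches such a bound on every graph.

We provide both. Consider scalar agents in a bounded box, on a fixed undirected graph with noise-free links. Let $c^\star$ be the least number of signals per link direction with which every continuous controller of a given structure can be run to any accuracy. The schemes allowed are time-invariant and locally Lipschitz, and have a trapping tube in the sense of Definition~\ref{def:impl}. We prove that
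\begin{equation}\label{eq:main}
\Lambda/2\;\le\;c^\star\;\le\;C\lceil\Lambda\rceil\log^5N,
\end{equation}
where $C$ is an absolute constant and $\Lambda$ is a combinatorial cut ratio. Thus, up to the polylogarithmic factor, the cost is set by the bottlenecks of the graph and not by the size of its neighborhoods. We reduce the gap to a constant on trees and on lattices of fixed dimension, but not in general.

The upper bound is achieved by a Compressed Prescribed Performance Observer (CPPO), which tracks a few nonlinear functions of the remote states in place of the states themselves. It keeps the input error within a prescribed bound without a model of the agents or a bound on their velocities. Its execution is $1$-hop, but its design is centralized and partly nonconstructive, and it may require very high signal precision.

Section~\ref{sec:prelim} states the problem and Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:rep} decomposes the controller and distributes the pieces over the graph. Section~\ref{sec:obs} introduces the CPPO and completes the proof of \eqref{eq:main}, and Section~\ref{sec:loop} closes the loop. Section~\ref{sec:ex} treats three families of networks, and Section~\ref{sec:conc} lists open questions.

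\section{Preliminaries and Problem Setting}\label{sec:prelim}

\textbf{Notation:} We write $\I^n=[-1,1]^n$, $|S|$ and $S^c$ for the cardinality and complement of a set, and $\norm{x}_{\A}$ for the Euclidean distance from $x$ to $\A$. The Brouwer degree of $G$ on $\Omega$ at the value $0$ is $\deg(G,\Omega)$. The class $\mathcal{KL}$ has its usual meaning, and logarithms are in base $2$. Constants in $O(\cdot)$ are absolute unless a subscript shows a dependence.

\subsection{Multi-agent systems}

As in \cite{zac}, the agents $i\in\V=\{1,\dots,N\}$, $N\ge2$, obey
\begin{equation}\label{eq:mas}
\dot x_i=f_i(x_i)+g_i(u_i)+w_i(\x,t),
\end{equation}
where $\x$ is the global state and $w_i$ is a disturbance. We take $x_i,u_i\in\R$. Until Section~\ref{sec:loop} the dynamics play no role: we only suppose that $\x$ lies in a known box, which we rescale to $\X=\I^N$.

For each $j\in\V$, fix a set $\D_j\subseteq\V$ with $j\in\D_j$, and let $\eta=\max_j|\D_j|$. A \emph{controller} is a continuous map $\vect\psi:\X\to\R^N$ whose component $\psi_j$ depends only on the states $x_a$, $a\in\D_j$.

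\subsection{Communication graph}

\begin{assumption}\label{ass:graph}
The communication graph $\mathcal G=(\V,\mathcal E)$ is fixed, undirected and connected. Its links carry real-valued signals without noise or delay.
\end{assumption}

Assumption~\ref{ass:graph} is in force throughout. In the \emph{$k$-hop case}, $\D_j$ is the set of agents at most $k$ hops from $j$. Outside Section~\ref{sec:ex}, the sets $\D_j$ may be arbitrary. For $S\subseteq\V$, let $\partial S$ be the set of links between $S$ and $S^c$.

\begin{definition}
Agents $a$ and $b$ are \emph{coupled} if $a,b\in\D_j$ for some $j$. Let $\nu(S)$ be the largest number of pairwise disjoint coupled pairs $(a,b)$ with $a\in S$ and $b\in S^c$. The \emph{cut ratio} is
\begin{equation}
\Lambda=\max_{\emptyset\ne S\subsetneq\V}\frac{\nu(S)}{|\partial S|}.
\end{equation}
\end{definition}

In the $k$-hop case, two agents are coupled exactly when they are at most $2k$ hops apart.

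\subsection{Observer-based schemes}

In a \emph{scheme with $c$ channels}, agent $i$ has an internal state $\zeta_i\in\R^{p_i}$ and sends $m_{ij}=M_{ij}(x_i,\zeta_i)\in\R^c$ to each neighbor $j$. With $\vect m_i$ the stack of the messages it receives, it runs
\begin{equation}\label{eq:scheme}
\dot\zeta_i=F_i(x_i,\zeta_i,\vect m_i),\qquad u_i=K_i(x_i,\zeta_i,\vect m_i).
\end{equation}
The maps $M_{ij}$ and $F_i$ are locally Lipschitz, and $K_i$ is continuous. The maps $F_i$ and $K_i$ need only be defined on a common open set, so barrier functions are allowed. The order $p=\sum_ip_i$ is arbitrary. Everything an agent learns about its neighbors is counted in the messages.

\begin{definition}\label{def:impl}
A scheme \emph{implements $\vect\psi$ with accuracy $\varepsilon$} if the following hold when $\x\in\X$ is held constant.

(i) There is a homeomorphism $(\x,v)\mapsto(\x,H(\x,v))$ from $\X\times\R^p$ onto a relatively open set of pairs $(\x,\vect\zeta)\in\X\times\R^p$. The scheme is defined on this set, and solutions starting in it remain in it for all $t\ge0$. We write $\Phi_t(\x,v)$ for the solution in the coordinates $v$.

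(ii) There are a closed ball $\B\subset\R^p$ and $t_{\B}>0$ such that $\Phi_t(\x,\B)\subset\inte\B$ for all $t\ge t_{\B}$ and $\x\in\X$.

(iii) For all $\x\in\X$, every solution starting at some $v\in\B$ satisfies $\limsup_{t\to\infty}\norm{\vect u(t)-\vect\psi(\x)}_\infty\le\varepsilon$.

The image of $\X\times\B$ is called the \emph{trapping tube}.
\end{definition}

\begin{remark}\label{rem:class}
Taking $H(\x,v)=v$ covers globally convergent schemes with uniformly ultimately bounded states. The tube may also be arbitrarily thin, as for observers that must be initialized inside a funnel. For example, take the state observer of \cite{zac} without relaying and without model and input terms, with its performance functions at their final values. It satisfies Definition~\ref{def:impl}, with $v$ the transformed disagreements and with at most $\eta$ channels.

The definition excludes discontinuous and hybrid protocols. It also excludes time-division multiplexing driven by a clock, or by oscillators that must be started on a non-contractible set. Our lower bound says nothing about these.
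\end{remark}

\subsection{Problem formulation}

A \emph{prescribed performance function} is a bounded $\mathcal C^1$ function $\theta$ on $\R_{\ge0}$ with bounded derivative and positive infimum. An example is $\theta(t)=(\theta_0-\theta_\infty)e^{-lt}+\theta_\infty$, with positive parameters.

\begin{problem}\label{prob}
Given $\mathcal G$ and the sets $\D_j$, estimate the least integer $c^\star$ such that every controller can be implemented with every accuracy $\varepsilon>0$ using $c^\star$ channels. Furthermore, design an observer with nearly this number of channels that guarantees $|u_j(t)-\psi_j(\x(t))|<\theta(t)$ while the agents move.
\end{problem}

\section{Cut Condition}\label{sec:lower}

The lower bound adapts the cut-and-paste argument for static protocols \cite{mount} to dynamic schemes. A dynamic scheme may have many rest points, and they need not be stable or depend continuously on $\x$. We therefore use the degree of the translation operator \cite{kras}, together with the following extension of Borsuk's theorem, which is the case of the group $\mathbb Z_2$ in \cite{komiya}.

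\begin{lemma}[\cite{komiya}]\label{lem:deg}
Let $J$ be a linear involution of $\R^n$ with fixed subspace $E$, and let $\Omega$ be bounded, open and $J$-invariant. Let $G:\overline\Omega\to\R^n$ be continuous, commute with $J$, and have no zero on the boundary of $\Omega$. Then $\deg(G,\Omega)\equiv\deg(G|_E,\Omega\cap E)\pmod 2$.
\end{lemma}

\begin{theorem}\label{thm:lower}
There is a Lipschitz controller, with components valued in $[0,2]$, that no scheme with $c<\Lambda/2$ channels implements with accuracy $\varepsilon<1$.
\end{theorem}

\begin{proof}
Let $S$ attain $\Lambda$, let $\nu=\nu(S)$, and let $(a_l,b_l)$, $l=1,\dots,\nu$, be disjoint coupled pairs with $a_l\in S$ and $b_l\in S^c$. Define
\begin{equation}\label{eq:hard}
\psi_j(\x)=\max\{|x_{a_l}-x_{b_l}|:\ a_l,b_l\in\D_j\},
\end{equation}
where an empty maximum is $0$. Suppose that a scheme with $2c|\partial S|<\nu$ implements $\vect\psi$ with accuracy $\varepsilon<1$.

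\emph{Step 1: rest points.} Call $(\x,\vect\zeta)$, with $\x\in\X$, a rest point if every $F_i$ is defined and vanishes there. By Definition~\ref{def:impl}-(ii), no map $\Phi_h(\x,\cdot)$ with $h>0$ fixes a boundary point of $\B$, since its iterates would fix that point too. By homotopy to $h=t_{\B}$,
\begin{equation}\label{eq:degone}
\deg(\mathrm{id}-\Phi_h(\x,\cdot),\inte\B)=1\quad\text{for all }h>0.
\end{equation}
For the same reason, the set $\mathcal R$ of rest points in the trapping tube is compact and is relatively open in the set of all rest points. On $\mathcal R$ we have $\norm{\vect u-\vect\psi(\x)}_\infty\le\varepsilon$.

Moreover, as $h\to0$, every limit of pairs $(\x,v)$ with $\Phi_h(\x,v)=v$ is a rest point. This follows by passing to the limit in $\Phi_{\lfloor t/h\rfloor h}(\x,v)=v$ for each $t$.

\emph{Step 2: pasting.} For $s\in\I^\nu$, let $\x(s)$ have $x_{a_l}=x_{b_l}=s_l$ and all other entries zero. Then $\vect\psi(\x(s))=0$. Let $m(s,v)\in\R^\nu$ list the $2c|\partial S|$ signals that cross the cut at $(\x(s),v)$, followed by zeros. Its last entry is always zero.

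Let $\Z$ be the compact set of all $(s,v,v')\in\I^\nu\times\B\times\B$ such that $(\x(s),v)$ and $(\x(-s),v')$ are rest points and $m(s,v)=m(-s,v')$. It is invariant under $J(s,v,v')=(-s,v',v)$.

For $z\in\Z$, form a configuration $P(z)$ by giving the agents of $S$ their values $(x_i,\zeta_i)$ from the first rest point, and the other agents their values from the second. Each agent receives the same messages as in the rest point it was taken from. Hence $P(z)$ is a rest point, it depends continuously on $z$, and its inputs satisfy $\norm{\vect u}_\infty\le\varepsilon$.

Let $\Z_0=\{z\in\Z: P(z),P(Jz)\in\mathcal R\}$. This set is $J$-invariant, is open and closed in $\Z$, and contains all points of $\Z$ of the form $(0,v,v)$. If $|s_l|=1$ for some $l$, then $|x_{a_l}-x_{b_l}|=2$ in $P(z)$. Some $\psi_j$ then equals $2$ while $|u_j|\le\varepsilon<1$, so $P(z)\notin\mathcal R$. Thus $\Z_0$ lies in the interior of $\I^\nu\times\B\times\B$. Choose a $J$-invariant open neighborhood $\Omega$ of $\Z_0$ whose closure lies in that interior and misses $\Z\setminus\Z_0$.

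\emph{Step 3: degree.} The map
\[
G_h(s,v,v')=\begin{bmatrix}m(s,v)-m(-s,v')\\ v-\Phi_h(\x(s),v)\\ v'-\Phi_h(\x(-s),v')\end{bmatrix}
\]
commutes with $J$. By Step 1, its zeros in $\I^\nu\times\B\times\B$ accumulate only on $\Z$ as $h\to0$. So for small $h$ it has no zero on the boundary of $\Omega$, and all its zeros $(0,v,v)$ with $v\in\B$ lie in $\Omega$. By \eqref{eq:degone} and Lemma~\ref{lem:deg}, $\deg(G_h,\Omega)$ is odd, and therefore $G_h(\Omega)$ contains a neighborhood of the origin. This is impossible, because the $\nu$-th component of $G_h$ vanishes identically.
\end{proof}

\begin{remark}
The constant input $u_j=1$ has accuracy $1$ for \eqref{eq:hard}. Below the threshold $\Lambda/2$, communication and memory therefore give no improvement at all in the worst-case error. The controller \eqref{eq:hard} is an ordinary one: it reports the largest of several pairwise disagreements.
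\end{remark}

\section{Compressed Representation of the Controller}\label{sec:rep}

A \emph{circuit} is a finite acyclic directed graph whose vertices, the \emph{gates}, are inputs or continuous real functions of the values on their incoming \emph{wires}. A \emph{layout} of $\vect\psi$ is a circuit that computes $\vect\psi$ exactly on $\X$, together with a location in $\V$ for each gate. The gates holding $x_i$ and $u_i$ must be at agent $i$, and each wire must stay within an agent or run along one link. The \emph{load} is the largest number of wires along a link in one direction. A wire between distant agents can be routed along a path by inserting identity gates.

This section constructs layouts of small load, and Section~\ref{sec:obs} turns them into observers.

\subsection{Superpositions arranged by blocks}

Kolmogorov's formula \cite{kol57} uses order $n^2$ inner terms for $n$ variables, which is too many for our purpose. We need a sparser circuit whose wires mostly join nearby variables.

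A map $z$ \emph{singles out} $x$ if $z^{-1}(z(x))=\{x\}$. A finite family of maps has \emph{defect at most $r$} if every point is singled out by all but at most $r$ of them. The next lemma is a planar form of the tree-valued maps of Kolmogorov \cite{kol56} and Sternfeld \cite{stern83,stern93}. We prove it by a category argument in the manner of \cite{kahane}.

\begin{lemma}\label{lem:charts}
For all $n,Q\ge1$ there are continuous maps $z_1,\dots,z_Q:\I^n\to\R^2$ with defect at most $n$.
\end{lemma}

\begin{proof}
Let $\mathcal F_0$ be the set of Lipschitz maps $\I^n\to\R^2$ whose image has zero area, and let $\mathcal F$ be its closure in the uniform norm. Say that $z$ is $\varepsilon$-blurred at $x$ if $z(x')=z(x)$ for some $x'$ with $\norm{x-x'}_\infty\ge\varepsilon$. Let $\mathcal O_\varepsilon\subseteq\mathcal F^Q$ consist of the families in which, at each point, at most $n$ maps are $\varepsilon$-blurred. Its complement is closed, by compactness of $\I^n$. We show that $\mathcal O_\varepsilon$ is dense. Baire's theorem then gives a family in $\bigcap_{r\ge1}\mathcal O_{1/r}$, and such a family has defect at most $n$.

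Take $(z_q)\in\mathcal F_0^Q$ and $0<h<\varepsilon$. Let $y_{q,1},\dots,y_{q,n+2}$ be the components of $x\mapsto(z_q(x),x)$. Choose shifts $s_{q,l}$, and put $W_{q,l}=s_{q,l}+h\mathbb Z$ and $d_{q,l}(x)=\dist(y_{q,l}(x),W_{q,l})$. A Lipschitz image of $\I^n$ in $\R^{n+1}$ is a null set, and so is $z_q(\I^n)$ in $\R^2$. Hence, for almost all shifts, no $n+1$ of the functions $d_{q,l}$ have a common zero, and neither do $d_{q,1}$ and $d_{q,2}$ for any $q$. By compactness there is $\kappa\in(0,h/4)$ such that, at every $x$:

(a) at most $n$ pairs $(q,l)$ satisfy $d_{q,l}(x)\le\kappa$;

(b) $\max\{d_{q,1}(x),d_{q,2}(x)\}>\kappa$ for every $q$.

For $l=1,2$, let $\pi_{q,l}:\R\to\R$ equal $w+h/2$ on $[w+\kappa,w+h-\kappa]$ for each $w\in W_{q,l}$, and interpolate linearly in between. Set $\bar z_q=(\pi_{q,1}\circ y_{q,1},\pi_{q,2}\circ y_{q,2})$. By (b), $\bar z_q$ takes its values on the lines of a square grid of mesh $h$. Let
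\[
d_q(x)=\max\{0,\min_ld_{q,l}(x)-\kappa\}<h/2.
\]
Where $d_q(x)>0$, the point $\bar z_q(x)$ is a vertex of this grid, and $x$ lies in one of the open cubes $U$ of side $h$ cut out by $W_{q,3},\dots,W_{q,n+2}$. Give the cubes that meet $\I^n$ distinct unit vectors $v_U\in\R^2$ with positive entries. Define $z_q'(x)=\bar z_q(x)+d_q(x)v_U$ for $x\in U$, and $z_q'=\bar z_q$ elsewhere.

Since $d_q$ vanishes on the faces of the cubes, $z_q'$ is Lipschitz. Its image lies in finitely many segments, so $z_q'\in\mathcal F_0$. Also $\norm{z_q'(x)-z_q(x)}_\infty\le h$ for all $x$.

If $d_q(x)>0$, then $z_q'(x)$ is interior to the grid square whose lower left corner is $\bar z_q(x)$, and its direction from that corner identifies $U$. Any $x'$ with the same image thus lies in $U$, so $z_q'$ is not $\varepsilon$-blurred at $x$. By (a), $d_q(x)=0$ for at most $n$ indices $q$. Hence $(z_q')\in\mathcal O_\varepsilon$. As $h$ is arbitrarily small, density follows.
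\end{proof}

The next proof applies the duality method used for scalar superpositions, as in \cite{stern83}, to vector-valued maps.

\begin{lemma}\label{lem:outer}
Let $z_1,\dots,z_{2n}:\I^n\to\R^4$ be continuous with defect at most $n$. Let $b_1,\dots,b_{2n}\in\R^n$ be such that any $n$ of them are linearly independent. Then every continuous $\varphi:\I^n\to\R^n$ can be written as
\begin{equation}\label{eq:outer}
\varphi(x)=\sum_{q=1}^{2n}b_q\,\chi_q(z_q(x))
\end{equation}
with continuous functions $\chi_q:\R^4\to\R$.
\end{lemma}

\begin{proof}
The right side of \eqref{eq:outer} defines a bounded operator from $\prod_qC(z_q(\I^n))$ to $C(\I^n,\R^n)$. It is onto if its adjoint is bounded below \cite[Ch.~4]{rudin}, and Tietze's theorem then extends the $\chi_q$ to $\R^4$. The adjoint sends an $\R^n$-valued measure $\mu$ to the image measures $(z_q)_*(b_q^\top\mu)$. All measures carry the total variation norm.

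Let $A_q$ be the set of points singled out by $z_q$. It is a Borel set, since its complement is a countable union of closed sets of blurred points. Let $\lambda$ be a signed measure, and take compact subsets $K^+,K^-$ of $A_q$ in the two parts of a Hahn decomposition of $\lambda$. Their images under $z_q$ are disjoint and have preimages $K^+$ and $K^-$. Hence $\norm{(z_q)_*\lambda}\ge|\lambda|(K^+\cup K^-)$, and inner regularity gives $\norm{(z_q)_*\lambda}\ge|\lambda|(A_q)$.

There is $\gamma>0$ such that $\sum_{q\in I}|b_q^\top\omega|\ge\gamma$ for all unit vectors $\omega$ and all index sets with $|I|\ge n$. Write $d\mu=\omega\,d|\mu|$ with $\norm{\omega(x)}=1$. Each $x$ belongs to at least $n$ of the sets $A_q$, so
\begin{align*}
\sum_q\norm{(z_q)_*(b_q^\top\mu)}&\ge\int\sum_{q:\,x\in A_q}|b_q^\top\omega(x)|\,d|\mu|(x)\\
&\ge\gamma\norm{\mu}.
\end{align*}
Thus the adjoint is bounded below.
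\end{proof}

For $n$ a power of two, the \emph{blocks} of $\{1,\dots,n\}$ are the set itself and the intervals obtained from it by repeated halving.

\begin{lemma}\label{lem:circuit}
Let $n$ be a power of two. Every continuous $\varphi:\I^n\to\R^n$ is computed by a circuit with $O(1)$ wires at each gate, whose gates are assigned to blocks as follows:

(i) a block of size $r$ has $O(r)$ gates, input $i$ belongs to $\{i\}$, and the outputs belong to the full block;

(ii) a wire entering a gate of a block starts in that block or in one of its two halves.

In particular, the circuit has $O(n\log 2n)$ gates.
\end{lemma}

\begin{proof}
We first make the linear part of \eqref{eq:outer} cheap, following Valiant \cite{valiant}. For every $r$ there is an acyclic graph with $2r$ sources, $2r$ sinks and $O(r)$ edges, in which any $r$ sources can be joined to any $r$ sinks by vertex-disjoint paths \cite{valiant}. Keep $r$ sinks, put weights on the edges, and let each vertex form the weighted sum of its predecessors. This computes an $r\times2r$ matrix.

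Each maximal minor of this matrix is a polynomial in the weights. It equals $\pm1$ when the weights are $1$ on a suitable system of disjoint paths and $0$ elsewhere. For generic weights, any $r$ columns are therefore independent. Vertices of large degree are replaced by binary trees of sums and copies. With Lemma~\ref{lem:outer}, we obtain the following fact. Once $2r$ maps $\I^r\to\R^4$ of defect at most $r$ have been computed, any continuous map $\I^r\to\R^r$ costs $O(r)$ further gates.

We now compute such a family for every block, by induction on its size. For a single variable $x$, take $(x,0,0,0)$ twice. Consider next a block with halves of size $r$. On each half, Lemma~\ref{lem:charts} provides $4r$ planar maps of defect at most $r$. They consist of $8r$ scalar functions, so eight uses of the fact above compute them with $O(r)$ gates, which we assign to that half.

Pair the $q$-th map of the first half with the $q$-th map of the second. The pair singles out a point whenever both members single out their parts of it. We obtain $4r$ maps $\I^{2r}\to\R^4$ of defect at most $2r$, which completes the induction. One more use of the fact, on the full block, computes $\varphi$.
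\end{proof}

\subsection{Placement of the control laws}

Let $\T$ be a rooted tree, with each agent attached to one of its nodes. Let $S_\tau$ be the set of agents attached to the node $\tau$ or to its descendants. Suppose that $\psi_j$ is evaluated at a node $\tau(j)$. Then $x_a$ must be spread over the smallest subtree $\T_a$ that contains the node of $a$ and all $\tau(j)$ with $a\in\D_j$. Since $a\in\D_a$, the input $u_a$ can return to agent $a$ within $\T_a$, in the direction opposite to $x_a$.

\begin{lemma}\label{lem:place}
The nodes $\tau(j)$ can be chosen so that, for every non-root node $\tau$, the edge above $\tau$ belongs to at most $\nu(S_\tau)$ of the subtrees $\T_a$.
\end{lemma}

\begin{proof}
For $S,A\subseteq\V$, think of $A$ as the laws evaluated on the side of $S$. Call agent $a$ \emph{split} if, for some $j$ with $a\in\D_j$, exactly one of $a\in S$ and $j\in A$ holds. Let $\phi(S,A)$ be the number of split agents. This is the cut function of a hypergraph on two copies of $\V$, with one hyperedge $\{a\}\sqcup\{j:a\in\D_j\}$ for each $a$. It is therefore submodular, and $\phi(S,A)=\phi(S^c,A^c)$.

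By K\H{o}nig's theorem, some set $U$ of $\nu(S)$ agents meets every coupled pair across the cut. Each set $\D_j\setminus U$ then lies on one side. For $A=\{j:\D_j\setminus U\subseteq S\}$, only agents of $U$ are split. Hence $\min_A\phi(S,A)\le\nu(S)$.

Let $A(S)$ be a minimizer of least cardinality. Let $S\subseteq S'$, let $A'$ be any minimizer for $S'$, and write $A=A(S)$. Then
\[
\phi(S,A\cap A')+\phi(S',A\cup A')\le\phi(S,A)+\phi(S',A').
\]
So $A\cap A'$ is a minimizer for $S$, which forces $A(S)\subseteq A'$. In particular, $A(\cdot)$ is monotone. If $S$ and $S''$ are disjoint, the choice $S'=(S'')^c$, $A'=A(S'')^c$ shows that $A(S)$ and $A(S'')$ are disjoint. Also $A(\V)=\V$.

For each $j$, the nodes $\tau$ with $j\in A(S_\tau)$ therefore form a path descending from the root. Let $\tau(j)$ be its last node. Then $\tau(j)$ is $\tau$ or a descendant of $\tau$ if and only if $j\in A(S_\tau)$. So the edge above $\tau$ belongs to $\T_a$ exactly when $a$ is split by $(S_\tau,A(S_\tau))$.
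\end{proof}

\subsection{Layout on the communication graph}

To pass from a tree to $\mathcal G$ we use R\"acke's decomposition.

\begin{lemma}[\cite{racke}]\label{lem:racke}
There is a rooted tree $\T$ of height $O(\log N)$, whose leaves are the agents, with the following property. Consider a list of pairs of agents in which, for every non-root node $\tau$, at most $\ell|\partial S_\tau|$ pairs have exactly one member in $S_\tau$. Then unit flows can be sent in $\mathcal G$ between all these pairs simultaneously, with total flow $O(\ell\log^3N)$ on every link.
\end{lemma}

By randomized rounding \cite{rt}, each flow can be replaced by a single path so that every link lies on $O(\ell\log^3N+\log N)$ paths.

\begin{theorem}\label{thm:layout}
Every controller has a layout of load $O(\lceil\Lambda\rceil\log^5N)$.
\end{theorem}

\begin{proof}
If $\Lambda=0$, no communication is needed, so let $\Lambda>0$. Apply Lemma~\ref{lem:place} to the tree of Lemma~\ref{lem:racke}.

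\emph{Ports.} For every agent $a$ and every edge of $\T_a$, create a \emph{port}. It consists of an identity gate for $x_a$ and, if $u_a$ returns through that edge, one for $u_a$. The edge above $\tau$ has at most $\nu(S_\tau)\le\Lambda|\partial S_\tau|$ ports. Distribute them over the links of $\partial S_\tau$, at most $\lceil\Lambda\rceil$ per link, and locate each at the endpoint of its link in $S_\tau$. By the ports of a node $\tau$ we mean those of its incident edges. They are all located in $S_\tau$.

\emph{Wiring.} The ports of a leaf are located at that agent, so the work of a leaf is internal to it. Let $\tau$ be any other node, and let $n_\tau$ be the number of agents $a$ with $\tau\in\T_a$. Each such $x_a$ enters $\tau$ through one port, and we chain it through the other ports of $a$ at $\tau$. An input $u_a$ that passes through $\tau$ is wired from one port to the next.

The laws evaluated at $\tau$ depend only on these $n_\tau$ states. There are at most $n_\tau$ of them, because $j\in\D_j$. If there is at least one, pad the states and the laws with zeros to a power of two and apply Lemma~\ref{lem:circuit}. Spread the resulting $O(n_\tau\log N)$ gates evenly over the locations of the $n_\tau$ entry ports, and wire each output $u_j$ to the entry port of $x_j$.

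Every wire created at $\tau$ joins locations of ports of $\tau$, and each port accounts for $O(\log N)$ ends of such wires. The whole circuit is acyclic, because states are spread first, laws are evaluated next, and inputs are returned last.

\emph{Counting.} Fix a non-root node $\sigma$. A wire created at $\tau$ has both ends in $S_\tau$. It can thus have exactly one end in $S_\sigma$ only if $\tau$ is a proper ancestor of $\sigma$. In that case, let $\tau'$ be the child of $\tau$ on the path to $\sigma$.

A port of $\tau$ located in $S_\sigma$ belongs to the edge above $\tau$ or to the edge above $\tau'$. Its link leaves $S_\tau$ or $S_{\tau'}$ from an agent of $S_\sigma$, and so lies in $\partial S_\sigma$. There are therefore at most $2\lceil\Lambda\rceil|\partial S_\sigma|$ such ports. Summing over the $O(\log N)$ ancestors, the number of wires with exactly one end in $S_\sigma$ is $O(\lceil\Lambda\rceil\log^2N)\,|\partial S_\sigma|$. Lemma~\ref{lem:racke} and rounding now route all wires with the stated load.
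\end{proof}

\section{Compressed Prescribed Performance Observer}\label{sec:obs}

A layout presumes instantaneous evaluation across many hops. We remove this requirement by placing a scalar observer at the receiving end of each wire that runs along a link. The gates may be very steep, so the transmitted signals may vary much faster than the states. The correction law of \cite{zac} suits this situation, since it needs no bound on the derivative of the signal it tracks.

Number the wires along links $r=1,\dots,p$ in an order compatible with the circuit. The receiver of wire $r$ stores an estimate $\hat y_r$. Composing the gates within each agent gives
\begin{equation}\label{eq:signals}
y_r=Y_r(\x,\hat y_1,\dots,\hat y_{r-1}),\qquad u_j=K_j(\x,\hat{\vect y}).
\end{equation}
Each of these functions depends only on the state of the agent that evaluates it and on the estimates stored there. The sender transmits $y_r$, and the receiver runs
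\begin{equation}\label{eq:cppo}
\dot{\hat y}_r=-\frac{J_T(e_r)T(e_r)}{\rho(t)},\qquad e_r=\frac{\hat y_r-y_r}{\rho(t)},
\end{equation}
where $T(e)=\ln\frac{1+e}{1-e}$, $J_T(e)=\frac{2}{1-e^2}$, and $\rho$ is a prescribed performance function. We call \eqref{eq:signals}--\eqref{eq:cppo} the CPPO. If the load is $c$, an agent has at most $c$ observer states per neighbor.

\begin{theorem}\label{thm:obs}
Let the controller $\vect\psi$ have a layout of load $c$. Let $\theta$ be a prescribed performance function with $\theta(0)>\max_j(\max_\X\psi_j-\min_\X\psi_j)$. Then $Y_r$ and $K_j$ can be replaced by Lipschitz functions of the same arguments, and $\rho$ can be chosen constant after a finite time, so that the following hold.

(i) For every locally Lipschitz $\x:[0,t_f)\to\X$, with $t_f\le\infty$, the solution of the CPPO from $\hat{\vect y}(0)=0$ exists on $[0,t_f)$. For all $j$ and $t$ it satisfies $u_j(t)\in\psi_j(\X)$ and
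\begin{equation}\label{eq:perf}
|u_j(t)-\psi_j(\x(t))|<\theta(t).
\end{equation}
If $\dot\x$ is bounded, every $e_r$ stays in a compact subset of $(-1,1)$.

(ii) With $\rho$ held at its final value, the CPPO is a scheme with $c$ channels that implements $\vect\psi$ with accuracy $\inf_t\theta(t)$.
\end{theorem}

\begin{proof}
\emph{Design.} Let $\varepsilon=\inf_t\theta(t)$. In the exact evaluation of the circuit on $\X$, the arguments of $Y_r$ and $K_j$ range over compact sets. Multiplying by cutoffs equal to one on these sets, we may assume that the functions have compact support and so are uniformly continuous. By induction on $r$, there is $\rho_\infty>0$ such that $\x\in\X$ and $|\hat y_r-Y_r|\le2\rho_\infty$ for all $r$ imply $|K_j-\psi_j(\x)|<\varepsilon/2$ for all $j$.

Mollify each $Y_r$ with uniform error at most $\rho_\infty$, and each $K_j$ with uniform error at most $\varepsilon/2$. Then saturate $K_j$ to the interval $\psi_j(\X)$, which cannot increase its error. The new functions are bounded and Lipschitz, and for $\x\in\X$,
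\begin{equation}\label{eq:robust}
\max_r|\hat y_r-y_r|\le\rho_\infty\ \Rightarrow\ \norm{\vect u-\vect\psi(\x)}_\infty<\varepsilon.
\end{equation}
Choose $t_0>0$ such that, on $[0,t_0]$, $\theta$ exceeds the length of every interval $\psi_j(\X)$. Take $\rho$ nonincreasing, with $\rho(0)>\max_r\sup|Y_r|$ and $\rho(t)=\rho_\infty$ for $t\ge t_0$. Then $|e_r(0)|<1$.

\emph{One wire.} Almost everywhere,
\[
\dot e_r=-\rho^{-2}J_T(e_r)T(e_r)-\rho^{-1}(\dot y_r+\dot\rho\,e_r).
\]
Suppose that $\dot\x,\dot{\hat y}_1,\dots,\dot{\hat y}_{r-1}$ are bounded by $L$ on an interval starting at time $s$. Since $Y_r$ is Lipschitz, the second term has a bound that depends only on $L$ and on the design. The function $J_TT$ is odd and tends to $+\infty$ at $1$. So there is $\bar e<1$, with the same dependence, such that $\frac{d}{dt}|e_r|\le-1$ whenever $|e_r|\ge\bar e$. On that interval,
\begin{equation}\label{eq:wire}
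\begin{aligned}
|e_r(t)|&\le\max\{\bar e,|e_r(s)|\}&&\text{for }t\ge s,\\
|e_r(t)|&\le\bar e&&\text{for }t\ge s+1.
\end{aligned}
\end{equation}
Each of these bounds gives a bound on $\dot{\hat y}_r$ through \eqref{eq:cppo}.

\emph{Proof of (i).} Consider an interval of existence on which $\dot\x$ is bounded. The first bound in \eqref{eq:wire} and induction on $r$ keep all $e_r$ in a compact subset of $(-1,1)$. Hence the solution cannot cease to exist before $t_f$. For $t\le t_0$, \eqref{eq:perf} follows from the saturation. For $t\ge t_0$, it follows from \eqref{eq:robust}.

\emph{Proof of (ii).} Use the coordinates $v_r=T(e_r)$. The recursion $\hat y_r=Y_r+\rho_\infty T^{-1}(v_r)$ defines a homeomorphism from $\X\times\R^p$ onto the relatively open set where all $|e_r|<1$. Solutions remain in this set by the argument for (i).

For constant $\x$, apply the second bound in \eqref{eq:wire} with $s=r-1$, successively for $r=1,\dots,p$. After time $p$, all solutions lie in one compact set of values of $v$, independent of $\x$ and of the initial condition. Any closed ball containing this set in its interior satisfies Definition~\ref{def:impl}-(ii). Finally, \eqref{eq:robust} gives Definition~\ref{def:impl}-(iii).
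\end{proof}

We can now answer Problem~\ref{prob}.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for every graph satisfying Assumption~\ref{ass:graph} and all dependency sets $\D_j$,
\[
\Lambda/2\le c^\star\le C\lceil\Lambda\rceil\log^5N.
\]
For every controller and every $\theta$ as in Theorem~\ref{thm:obs}, a CPPO with at most $C\lceil\Lambda\rceil\log^5N$ channels guarantees \eqref{eq:perf} along all locally Lipschitz trajectories in $\X$.
\end{theorem}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. The rest follows by applying Theorem~\ref{thm:obs} to the layout of Theorem~\ref{thm:layout}.
\end{proof}

\begin{remark}\label{rem:bits}
The bound on the number of channels does not depend on $\vect\psi$ or $\theta$, but the tolerance $\rho_\infty$ does. We give no lower bound on $\rho_\infty$. It can be extremely small, because one signal may encode the approximate states of many agents. Theorem~\ref{thm:main} concerns message dimension and observer order, and it implies no saving in bit rate.
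\end{remark}

\section{CPPO-Based Controller}\label{sec:loop}

We now apply the inputs \eqref{eq:signals} to \eqref{eq:mas}. Here $\vect\psi$ is defined on $\R^N$, with dependency sets $\D_j$, and the box $\X$ is part of the design.

\begin{assumption}\label{ass:loop}
(i) The maps $f_i$, $g_i$ and $\vect\psi$ are locally Lipschitz. Each $w_i$ is continuous, bounded, and locally Lipschitz in $\x$ uniformly in $t$. (ii) There are a nonempty compact goal set $\A$ and $\beta\in\mathcal{KL}$ such that all solutions of \eqref{eq:mas} under $\vect u=\vect\psi(\x)$ satisfy $\norm{\x(t)}_\A\le\beta(\norm{\x(s)}_\A,t-s)$ for $t\ge s\ge0$.
\end{assumption}

A standard total stability argument shows that the compression preserves the team objective.

\begin{theorem}\label{thm:loop}
Under Assumptions~\ref{ass:graph} and~\ref{ass:loop}, for all $R,\bar\delta>0$ there is a CPPO with $O(\lceil\Lambda\rceil\log^5N)$ channels with the following property. Every closed-loop solution with $\norm{\x(0)}_\A\le R$ and $\hat{\vect y}(0)=0$ exists for all $t\ge0$ and satisfies
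\begin{equation}\label{eq:loop}
\norm{\x(t)}_\A\le\beta(\norm{\x(0)}_\A,t)+\bar\delta.
\end{equation}
\end{theorem}

\begin{proof}
We may assume $\bar\delta\le R$. Choose $\delta\in(0,\bar\delta/2]$ with $\beta(2\delta,0)\le\bar\delta/2$, and $t_1>0$ with $\beta(R,t_1)\le\delta$. Let the interior of the box $\X$ contain all points with $\norm{\x}_\A\le\beta(R,0)+\bar\delta$. While $\x\in\X$, Theorem~\ref{thm:obs} gives \eqref{eq:perf} and confines $\vect u$ to a compact set independent of $\theta$. Then $\dot\x$ is bounded, so the solution continues as long as $\x$ stays inside $\X$.

Suppose that $\norm{\x(s)}_\A\le R$, and let $\x^\circ$ be the nominal solution with $\x^\circ(s)=\x(s)$. While $\x\in\X$, Gr\"onwall's inequality gives
\[
\norm{\x(t)-\x^\circ(t)}\le C_1\int_s^{s+t_1}\theta(t')\,dt',\quad t\in[s,s+t_1],
\]
with $C_1$ independent of $s$ and $\theta$. Take an exponential $\theta$ with admissible $\theta_0$, small $\theta_\infty$ and large $l$, so that the right side is at most $\delta$ for all $s$. Then $\x$ cannot reach the boundary of $\X$ on $[s,s+t_1]$.

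The case $s=0$ proves \eqref{eq:loop} on $[0,t_1]$. By induction, $\norm{\x(s)}_\A\le2\delta\le R$ whenever $s$ is a positive multiple of $t_1$. Hence $\norm{\x(t)}_\A\le\beta(2\delta,0)+\delta\le\bar\delta$ for all $t\ge t_1$.
\end{proof}

The same proof applies to any layout, and in particular to the sharper ones below.

\section{Examples}\label{sec:ex}

We compare $c^\star$ with the order $\eta$ used by $k$-hop state observers.

\subsection{Trees}

\begin{corollary}\label{cor:tree}
If $\mathcal G$ is a tree, then $\Lambda/2\le c^\star\le\Lambda$. In the $k$-hop case on a ball of radius at least $k$ in the $\Delta$-regular tree, $\Delta\ge3$,
\[
\tfrac12(\Delta-1)^{k-1}\le c^\star\le\eta\le3(\Delta-1)^k.
\]
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:place} with $\T=\mathcal G$, and evaluate each law by a single gate. A link carries at most $\Lambda$ states, and each is matched by at most one input in the opposite direction. So the load is at most $\Lambda$, and Theorems~\ref{thm:lower} and~\ref{thm:obs} give the first claim.

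For the second, cut a link at the center. On each side there are $(\Delta-1)^{k-1}$ agents at distance $k-1$ from the endpoint on that side. Any two of them on opposite sides are coupled, so $\Lambda\ge(\Delta-1)^{k-1}$. Sending each state along a shortest-path tree of depth $k$ gives a layout of load at most $\eta$. The last inequality counts the agents in a ball.
\end{proof}

For fixed $\Delta$, the exponential growth of the observer in \cite{zac} is therefore unavoidable on these graphs, within the class of Definition~\ref{def:impl}.

\subsection{Lattices}

\begin{corollary}\label{cor:grid}
In the $k$-hop case on the lattice $\{1,\dots,L\}^d$ with $L\ge6k$, we have $k/2\le c^\star\le C_d\,k$, where $C_d$ depends only on $d$.
\end{corollary}

\begin{proof}
Cut the lattice in the middle of its first axis. Pair each agent in the $k$ layers before the cut with its translate by $k$ along that axis. This gives $kL^{d-1}$ disjoint coupled pairs across $L^{d-1}$ links, so $\Lambda\ge k$.

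For the upper bound we recall a routing fact \cite{baum}: any permutation of a box with sides at most $s$ can be routed inside the box with at most $2s$ paths per link. This is clear for $d=1$. For $d>1$, consider the lines parallel to the first axis. The bipartite multigraph joining the origin line of each request to its destination line is regular, so it splits into perfect matchings, one for each layer. Each request moves along its line to its layer, crosses the layer by induction, and finishes along its destination line. A line carries at most $2s$ requests, which proves the fact. By bipartite edge coloring, any set of wires with $O(1)$ ends per agent can then be routed with $O(s)$ wires per link.

Tile the lattice by cubes of side $k$, truncated at the boundary. The laws of one tile depend only on the agents of a lattice cube whose side is the power of two in $[3k,6k)$. Each link lies in $O_d(1)$ of these larger cubes. Halve such a cube along the axes in cyclic order, and number its agents so that the resulting boxes are the blocks. A block of size $r$ then has sides at most $2r^{1/d}$.

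Apply Lemma~\ref{lem:circuit} to the laws of the tile, padded with zeros. Spread the gates of each block evenly over its agents, with each output at its own agent. The wires entering gates of a block have $O(1)$ ends per agent, so they can be routed inside that block with load $O(r^{1/d})$. Blocks of equal size are disjoint. Summing this geometric series over the sizes $r\le(6k)^d$, and then over the cubes containing a link, gives load $O_d(k)$. Theorem~\ref{thm:obs} completes the proof.
\end{proof}

The bound is independent of $N$ and improves on $\eta$ by a factor of order $k^{d-1}$.

\subsection{Expanders and centralized feedback}

Let $\alpha=\min_{\emptyset\ne S\subsetneq\V}|\partial S|/\min\{|S|,|S^c|\}$ be the edge expansion of $\mathcal G$.

\begin{corollary}\label{cor:exp}
For all dependency sets, $c^\star\le C\lceil1/\alpha\rceil\log^5N$. If $\D_j=\V$ for all $j$, then also $c^\star\ge1/(2\alpha)$.
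\end{corollary}

\begin{proof}
We have $\nu(S)\le\min\{|S|,|S^c|\}$, with equality when all agents are coupled. Apply Theorem~\ref{thm:main}.
\end{proof}

On a family of bounded-degree expanders, every continuous centralized feedback can thus be run on a box with $O(\log^5N)$ signals per link and observer states per agent, with a constant depending on the family. Observers that reconstruct the network state use order $N$ of each.

\section{Conclusion and Future Work}\label{sec:conc}

For time-invariant schemes with a trapping tube on fixed undirected graphs, a cut ratio determines the number of signals needed to run arbitrary continuous controllers, up to a polylogarithmic factor and rounding. Estimating every state in a $k$-hop neighborhood is order-optimal on regular trees of fixed degree, and far from optimal on expanders and on lattices of dimension at least two. The savings are compatible with prescribed transient performance.

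It remains open whether $c^\star=O(\lceil\Lambda\rceil)$ on every graph. Two further questions are how the channel count trades against a fixed noise level, and what replaces $\Lambda$ on directed graphs.

\end{document}
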